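# From Zero to Full Covert Capacity: Entangled Innocent States

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study covert communication over finite-dimensional quantum channels when the innocent state, which is sent in the no-communication mode, is pure but may be entangled over a block of channel uses. ZivariFard, Wang, and Ashikhmin showed that a mixed innocent state always admits a non-trivial covert ensemble, whereas a pure one does so only if some other input gives the warden the same output. We show that entanglement within the innocent state can raise the covert capacity from zero to the largest possible value, at any prescribed block length. For every $k$, we construct a channel on which every pure innocent state of at most $k$ uses has covert capacity zero, even with an unlimited key. For every $n>k$, however, some pure innocent state of $n$ uses attains the full classical capacity of the receiver's channel, without a key. The warden's measurement determines every pure state of $k$ inputs among all states, yet it cannot distinguish a certain pure state of $k+1$ inputs from the maximally mixed state. Finally, the effect survives, with an arbitrarily small loss of rate, all sufficiently small perturbations that preserve the warden's classical output alphabet. The construction is probabilistic, and its input dimension $d$ satisfies $\log d\le 2^{O(k^2)}$.

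## I. Introduction

A transmission is covert if a warden cannot tell it apart from the idle behavior of the transmitter, which is modeled by a fixed innocent input. Over typical classical [2]–[4] and classical-quantum [5], [6] channels, the number of covert bits grows only as the square root of the number of channel uses. A positive rate requires a non-trivial input that reproduces the warden's idle output. ZivariFard, Wang, and Ashikhmin [1] examined when such an input exists, and treated the innocent input as a design parameter. For quantum channels, they distinguish the following cases:

- *The innocent state is mixed* [1, Lemma 5]: any non-trivial decomposition of the innocent state is a covert ensemble.
- *The innocent state is pure* [1, Lemma 6]: a non-trivial covert ensemble exists exactly when a second input state has the same output at the warden.
- *The innocent state is pure and the warden's channel is injective* [1, Remark 10]: no positive covert rate is achievable.

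A pure state that is entangled over several channel uses lies between the first two cases. Each use receives a mixed input, but the block carries no randomness and the warden observes all of its outputs. We ask how far the design of the innocent state can be pushed by such states.

### A. Our Contributions

Let $C_n$ be the covert capacity per channel use, optimized over all pure innocent states of $n$ uses. The setting of [1] is $n=1$. For every $k\ge1$, Theorem 1 gives a channel with
$$
C_1=\dots=C_k=0,\qquad C_{k+1}=C_{k+2}=\dots=C>0,
$$
where $C$ is the capacity of the receiver's channel in the absence of any warden. The zeros hold with an unlimited key, and $C$ is approached without a key. Neither value can be improved, and the transition takes a single additional use. In particular, no block length that is fixed for all channels suffices to decide whether a pure innocent state can support a positive rate.

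The result rests on Theorem 2, which constructs a measurement with two opposite properties. On $k$ inputs, it determines every state of rank at most a prescribed $r$, with a uniform margin. On $k+1$ inputs, it gives exactly the same statistics for a product of maximally entangled pairs and pure registers as for the maximally mixed state. The threshold comes from the pigeonhole principle. The warden has $k$ tests, any one of which nearly suffices for tomography, but applying the same test to two inputs of the innocent block reveals nothing.

Finally, Theorem 3 shows that the effect does not depend on exact tuning. Up to an arbitrarily small loss of rate, it holds on an open set of channels with the same classical warden alphabet.

### B. State of the Art

The works [1]–[6] use a product innocent input, and we are not aware of earlier work on activating covert capacity through an entangled one. Superactivation of the private capacity was recently shown in [14], and the need for unboundedly many uses to detect quantum capacity in [13].

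The closest results concern zero-error communication. Duan [7] found a channel that carries no zero-error bit in one use but carries one in two uses. Cubitt, Chen, and Harrow [8] and Cubitt and Smith [9] superactivated the asymptotic zero-error capacities with a pair of channels; see also [10]. Shirokov showed that a perfect quantum code may need arbitrarily many uses [11], and gave an example with exactly three channels [12]. These results do not imply ours. The absence of a zero-error code does not rule out a positive covert rate, and the presence of one does not yield the full capacity.

States that are uniquely determined by a measurement are studied in [15]. Carmeli, Heinosaari, Schultz, and Toigo [16] asked whether tensor products preserve the ability to identify all pure states, and proved this in special cases.

We use two known ideas. Orthogonal operator spaces combined with a maximally entangled input appear in [7], [8], [17]. The null-space criterion and the net argument are standard in low-rank matrix recovery [18], [19].

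### C. Notation

Hilbert spaces are finite-dimensional and logarithms are in base 2. The operators and the states on $\mathcal H$ are denoted by $\mathcal L(\mathcal H)$ and $\mathcal D(\mathcal H)$. The trace, Hilbert–Schmidt, and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$, and $\langle A,B\rangle\triangleq\mathrm{Tr}[A^\dagger B]$. We write $\mathbb H$ for entropy, $\mathbb H_b$ for binary entropy, and $\mathbb I$ for mutual information. For a linear map $\Phi$ on $\mathcal L(\mathcal H)$,
$$
\|\Phi\|_{1\to\infty}\triangleq\max\big|\langle u|\,\Phi(|w\rangle\langle x|)\,|v\rangle\big|,
$$
where the maximum is over unit vectors $u,v,w,x$.

### D. Paper Organization

Section II defines the model, and Section III states the main result. Section IV constructs the channel. Section V treats perturbed channels, and Section VI concludes. The technical lemmas are proved in the appendices.

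## II. Problem Statement

Consider a channel $\mathcal N_{X\to YZ}$ with marginals $\mathcal N_Y$ to the receiver and $\mathcal N_Z$ to the warden. Let $d\triangleq\dim\mathcal H_X$ and $\pi\triangleq I/d$. We apply the model of [1] to $\mathcal N^{\otimes n}$. Thus, in the no-communication mode, each block of $n$ uses receives the innocent state $\rho_0\in\mathcal D(\mathcal H_X^{\otimes n})$, and the warden observes $\sigma_0\triangleq\mathcal N_Z^{\otimes n}(\rho_0)$.

**Definition 1.** A code of rate $R$ over $\ell$ blocks consists of:

- a uniform message $M\in[1:2^{\ell nR}]$ and an independent uniform secret key $K$ of arbitrary size;
- for each value of $(M,K)$, an arbitrary input state on the $\ell n$ uses;
- for each value of $K$, a decoding measurement on $Y^{\ell n}$.

The code is *keyless* if $K$ is constant.

**Definition 2.** A rate $R$ is achievable if there are codes whose average error probability $p_e$ and average warden state $\rho_{Z^{\ell n}}$ satisfy
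$$
p_e\to0,\qquad \big\|\rho_{Z^{\ell n}}-\sigma_0^{\otimes\ell}\big\|_1\to0\qquad(\ell\to\infty).
$$
The supremum of achievable rates is $C(n,\rho_0)$, and $C_n\triangleq\sup_{\psi\text{ pure}}C(n,\psi)$.

The *observable space* of the warden is $\mathcal S\triangleq\mathcal N_Z^\dagger(\mathcal L(\mathcal H_Z))$. It contains $I$ and is closed under adjoints, and
$$
\mathcal N_Z^{\otimes n}(\Delta)=0\iff\Delta\perp\mathcal S^{\otimes n}.\tag{1}
$$
A state $\rho_0$ is *determined* if no other state of $n$ uses has the warden output $\sigma_0$.

## III. Covert Capacity with Entangled Innocent States

**Theorem 1 (From Zero to Full Capacity).** *Let $k,r\ge1$ be integers and $p\in(0,\frac12)$. There is a channel $\mathcal N_{X\to YZ}$ with $\log d\le2^{O(k^2)}\log(2r)$, for which $\mathcal N_Y$ is the erasure channel with erasure probability $p$ and $Z$ is classical, such that the following hold.*

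1. *For $n\le k$, every innocent state of rank at most $r$ satisfies $C(n,\rho_0)\le\mathbb H(\rho_0)/n$. In particular, $C_n=0$.*
2. *For $n>k$, there is a pure state $\Psi_n$ with*
$$
C(n,\Psi_n)=C_n=(1-p)\log d,
$$
*which is the classical capacity of $\mathcal N_Y$. This rate is approached by keyless codes.*

The proof is given in Section IV-C. It uses three lemmas, the first of which is known.

**Lemma 1 ([1, Theorem 11 and Appendix A]).** *Let $\{p_U(u),\theta^{(u)}\}$ be a finite ensemble of states of $n$ uses whose average has the warden output $\sigma_0$. Then $C(n,\rho_0)\ge\frac1n\mathbb I(U;Y^n)$. If $\mathbb I(U;Z^n)<\mathbb I(U;Y^n)$, this rate is approached by keyless codes.*

Indeed, a random code with key rate $R_K$ is reliable when $nR<\mathbb I(U;Y^n)$ and covert when $n(R+R_K)>\mathbb I(U;Z^n)$. For the second claim, take $R_K=0$ and $nR$ between the two quantities.

**Lemma 2 (Converse for Determined States).** *If $\rho_0$ is determined, then $C(n,\rho_0)\le\mathbb H(\rho_0)/n$.*

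The proof of Lemma 2 is provided in Appendix C.

**Lemma 3 (Sufficient Condition for Determined States).** *Let $\epsilon<\frac1{2r}$, and suppose that*
$$
\|\Delta\|_\infty\le\epsilon\|\Delta\|_1\qquad\text{for all }\Delta\perp\mathcal S^{\otimes n}.\tag{2}
$$
*Then every state of $n$ uses with rank at most $r$ is determined.*

*Proof.* Let $\rho$ have the same warden output as $\rho_0$, and put $\Delta=\rho-\rho_0$. This operator is traceless. It is positive semidefinite on $\ker\rho_0$, so it has at most $r$ negative eigenvalues. By (1) and (2),
$$
\|\Delta\|_1\le2r\|\Delta\|_\infty\le2r\epsilon\|\Delta\|_1,
$$
which forces $\Delta=0$. ∎

**Remark 1 (Entanglement Is Necessary).** A tensor product of determined pure states is determined, because a state with pure marginals is the product of these marginals. In Theorem 1, a pure innocent state with positive capacity therefore cannot factor into groups of at most $k$ uses. By the same argument, a string of non-redundant symbols of a classical or classical-quantum channel is non-redundant, so this mechanism is unavailable for such channels.

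## IV. Designing the Warden's Channel

We begin with two channel uses, and then extend the construction to an arbitrary threshold.

To verify (2), it suffices to find a linear map $\Pi$ with range in $\mathcal S^{\otimes n}$ and $\|\Pi-\mathrm{id}\|_{1\to\infty}\le\epsilon$. Indeed, for $\Delta\perp\mathcal S^{\otimes n}$ and unit vectors $u,v$,
$$
|\langle u|\Delta|v\rangle|=\big|\mathrm{Tr}\big[\Delta\,(\mathrm{id}-\Pi)(|v\rangle\langle u|)\big]\big|\le\epsilon\|\Delta\|_1.\tag{3}
$$

### A. Two Channel Uses

**Lemma 4 (A Self-Orthogonal Space That Nearly Contains Every Rank-One Operator).** *Let $a\ge2$ be an integer and $q=a(2a-1)$. There is a subspace $\mathcal V\subset\mathcal L(\mathbb C^q)$ of dimension $q(q-1)/2$, closed under adjoints, such that*
$$
\mathrm{Tr}[A]=0\quad\text{and}\quad\mathrm{Tr}[AB^{\mathsf T}]=0\qquad\text{for all }A,B\in\mathcal V.\tag{4}
$$
*Moreover, there is a linear map $\mathcal P:\mathcal L(\mathbb C^q)\to\mathcal V$ with $\|\mathcal P-\mathrm{id}\|_{1\to\infty}\le161/a$.*

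The proof of Lemma 4 is provided in Appendix A. Let $\Omega$ be the maximally entangled state with vector $q^{-1/2}\sum_i|ii\rangle$. Since $\mathrm{Tr}[\Omega(A\otimes B)]=\mathrm{Tr}[AB^{\mathsf T}]/q$, (4) gives
$$
\mathrm{Tr}[\Omega(A\otimes I)]=\mathrm{Tr}[\Omega(I\otimes A)]=\mathrm{Tr}[\Omega(A\otimes B)]=0\qquad(A,B\in\mathcal V).\tag{5}
$$

**Example 1.** Let $a>322$ and $\mathcal S=\mathbb CI+\mathcal V$. By (3) and Lemma 3, every pure state of one use is determined. By (5), the warden cannot distinguish $\Omega$ from the maximally mixed state of two uses.

### B. Extension to an Arbitrary Number of Uses

**Theorem 2.** *Let $k\ge1$ and $\epsilon\in(0,\frac14]$. There is an integer $D$ with $\log D\le2^{O(k^2)}\log(1/\epsilon)$ such that, for every multiple $d$ of $D$, some subspace $\mathcal S\subset\mathcal L(\mathbb C^d)$ that contains $I$ and is closed under adjoints has the following properties.*

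1. *For $n\le k$, inequality (2) holds.*
2. *For $n>k$, there is a pure state $\Psi_n$ with $\Psi_n-\pi^{\otimes n}\perp\mathcal S^{\otimes n}$.*

The norm $\|\cdot\|_{1\to\infty}$ is not multiplicative, so we control tensor products by using registers of rapidly increasing size. The next lemma is proved in Appendix B.

**Lemma 5.** *Let $\Phi$ be a linear map on operators, and let $\Theta$ be a linear map on $\mathcal L(\mathbb C^D)$. Then, for an identity map of any dimension,*
$$
\|\Phi\otimes\mathrm{id}\|_{1\to\infty}\le\|\Phi\|_{1\to\infty},\qquad
\|\Theta\otimes\Phi\|_{1\to\infty}\le D^2\,\|\Theta\|_{1\to\infty}\|\Phi\|_{1\to\infty}.
$$

*Proof of Theorem 2.*

*1) Registers.* Let $m\triangleq2k+1$ and $T\triangleq km$. Starting from $D_0=1$, define for $t\in[1:T]$
$$
a_t\triangleq\big\lceil161\cdot2^{t+1}D_{t-1}^2/\epsilon\big\rceil,\qquad q_t\triangleq a_t(2a_t-1),\qquad D_t\triangleq D_{t-1}q_t.
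$$
Then $\log D_t\le5\log D_{t-1}+2t+19+2\log(1/\epsilon)$, so $D\triangleq D_T$ has the stated size.

One channel input consists of registers $R_1,\dots,R_T$ of dimensions $q_1,\dots,q_T$, and a register $R_0$ of dimension $d/D$. For $t\ge1$, let $\mathcal V_t$ and $\mathcal P_t$ be given by Lemma 4 with $a=a_t$. Write $t=(c-1)m+j+1$ with $c\in[1:k]$ and $j\in[0:m-1]$. We call $c$ the *color* and $j$ the *port* of $R_t$.

For each color $c$, let $\mathcal F_c$ be the span of the product operators $A_0\otimes A_1\otimes\dots\otimes A_T$ in which $A_t\in\mathcal V_t$ for every register of color $c$. The other factors are arbitrary. Define
$$
\mathcal S\triangleq\mathbb CI+\mathcal F_1+\dots+\mathcal F_k.\tag{6}
$$
This space is closed under adjoints, and each $\mathcal F_c$ consists of traceless operators.

*2) At most $k$ uses.* Let $\Pi_t\triangleq\mathcal P_1\otimes\dots\otimes\mathcal P_t$ and $\epsilon_t\triangleq\|\Pi_t-\mathrm{id}\|_{1\to\infty}$, with $\epsilon_0=0$. We claim that $\epsilon_t\le\epsilon(1-2^{-t})$. We have
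$$
\Pi_t-\mathrm{id}=(\Pi_{t-1}-\mathrm{id})\otimes\mathrm{id}+\Pi_{t-1}\otimes(\mathcal P_t-\mathrm{id}).
$$
Assuming the claim for $t-1$,
$$
\epsilon_t\overset{(a)}\le\epsilon_{t-1}+D_{t-1}^2(1+\epsilon_{t-1})\frac{161}{a_t}\overset{(b)}\le\epsilon_{t-1}+\epsilon2^{-t},
$$
where $(a)$ follows from Lemmas 4 and 5, and $(b)$ follows from $\epsilon_{t-1}\le1$ and the choice of $a_t$. This proves the claim.

Now let $n\le k$, and assign color $c$ to the $c$-th use. Let $\Pi$ apply $\mathcal P_t$ to each register $R_t$ whose color is the one assigned to its use, and act as the identity on all other registers. Its range lies in $\mathcal F_1\otimes\dots\otimes\mathcal F_n\subseteq\mathcal S^{\otimes n}$. Since the assigned colors are distinct, $\Pi$ equals $\Pi_{nm}\otimes\mathrm{id}$ up to the order of the factors. Lemma 5 gives $\|\Pi-\mathrm{id}\|_{1\to\infty}\le\epsilon$, and (3) yields (2).

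*3) More than $k$ uses.* First let $k+1\le n\le m$, and number the uses $0,\dots,n-1$. For each pair of uses $u<v$ and each color $c$, take the register of color $c$ and port $(u+v)\bmod m$ in both uses, and place these two registers in the state $\Omega$. No register is used twice, because for fixed $u$ the port determines $v$. Place the unpaired registers in any pure state $\xi$, and call the resulting pure state $\Psi_n$.

We must show that
$$
\mathrm{Tr}\big[\Psi_n(O_0\otimes\dots\otimes O_{n-1})\big]=\prod_u\mathrm{Tr}[\pi O_u]\qquad\text{for all }O_u\in\mathcal S.\tag{7}
$$
By multilinearity, we may assume that each $O_u$ is either $I$ or one of the product operators spanning some $\mathcal F_c$. In the latter case, we say that $u$ is *active with color $c$*.

If no use is active, both sides of (7) equal 1. Otherwise the right side is zero. The left side is a product with one factor for each entangled pair and one for $\xi$, and there are two cases:

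- Some use $u$ is active with color $c$, and some use $v$ is not active. The pair of color $c$ joining $u$ and $v$ contributes the expectation of $A\otimes I$ or $I\otimes A$ in $\Omega$, with $A\in\mathcal V_t$. This vanishes by (5).
- All $n\ge k+1$ uses are active. Then two of them have the same color $c$. The pair of color $c$ joining them contributes $\mathrm{Tr}[\Omega(A\otimes B)]$ with $A,B\in\mathcal V_t$. This also vanishes by (5).

This proves (7). Finally, every $n>k$ is a sum of integers in $[k+1:2k+1]$, and we let $\Psi_n$ be the tensor product of the corresponding states. ∎

### C. Proof of Theorem 1

Take $\mathcal S$ from Theorem 2 with $\epsilon=\frac1{4r}$ and $d=D$. Following [7, Lemma 2], we realize $\mathcal S$ by a measurement. Let $I,G_2,\dots,G_s$ be a Hermitian basis of $\mathcal S$ with $\|G_z\|_\infty\le1$, and set
$$
E_z\triangleq\frac{I+G_z}{2s}\quad(z\ge2),\qquad E_1\triangleq I-\sum_{z\ge2}E_z.
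$$
These operators are positive semidefinite, sum to $I$, and form a basis of $\mathcal S$. With an erasure flag $|e\rangle$ orthogonal to $\mathcal H_X$, define
$$
\mathcal N(\rho)\triangleq(1-p)\,\rho_Y\otimes|1\rangle\langle1|_Z+p\,|e\rangle\langle e|_Y\otimes\sum_{z=1}^s\mathrm{Tr}[E_z\rho]\,|z\rangle\langle z|_Z,\tag{8}
$$
where $\rho_Y$ is the input state placed on $Y$. The warden's marginal is the measurement with elements $pE_z+(1-p)\delta_{z1}I$. These again form a basis of $\mathcal S$, so $\mathcal S$ is the observable space.

For $n\le k$, Theorem 2 and Lemmas 2 and 3 give the first claim.

For $n>k$, (1) and Theorem 2 give $\mathcal N_Z^{\otimes n}(\Psi_n)=\mathcal N_Z^{\otimes n}(\pi^{\otimes n})$. Hence the uniform ensemble of the $d^n$ computational basis states satisfies the hypothesis of Lemma 1 for $\rho_0=\Psi_n$. For this ensemble,
$$
\mathbb I(U;Y^n)=n(1-p)\log d,\qquad\mathbb I(U;Z^n)\le np\log d,\tag{9}
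$$
where the inequality follows from the convexity of mutual information in the channel. Since $p<\frac12$, keyless codes approach the rate $(1-p)\log d$.

Conversely, the erasure pattern is independent of $(M,K)$ and known to the receiver. Conditioning on it shows that $N$ uses satisfy $\mathbb I(M,K;Y^N)\le N(1-p)\log d$. By Fano's inequality, no larger rate is achievable, with or without the covertness constraint. ∎

**Remark 2 (Comparison with [1]).** The mechanism in [1] for classical and classical-quantum channels is an input that is large relative to the warden's output. Our channel is in the opposite regime. Since $\dim\mathcal V_t\ge q_t^2/3$, the warden has $s\ge3^{-(2k+1)}d^2$ linearly independent outcomes. For fixed $k$, this is a constant fraction of the number needed for full tomography. The $s^n$ outcomes on a block far outnumber the $2d^n-2$ real parameters of a pure state, so $\Psi_n$ does not arise from a dimension count.

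**Remark 3 (A Warden Who Holds the Entire Environment).** The conclusions $C_n=0$ for $n\le k$ and $C(n,\Psi_n)=C(n,\pi^{\otimes n})$ for $n>k$ hold for every channel with observable space $\mathcal S$. An example is the isometry
$$
V=\sum_{z=0}^s\big(L_z\otimes|z\rangle\big)_Y\otimes|z\rangle_Z,\qquad L_0=\sqrt{1-p}\,I,\quad L_z=\sqrt{pE_z}\quad(z\ge1).
$$
Its receiver can simulate the erasure channel, so $C_n\ge(1-p)\log d$ for $n>k$.

**Remark 4 (Perfect Transmission in One Block).** The proof of (7) does not depend on $\xi$. For the isometry of Remark 3, the Knill–Laflamme conditions [20] then show that the $k+1$ registers $R_0$ can be transmitted with no error and with warden output exactly $\sigma_0$. This gives $\log d-\log D$ qubits per use, where $d$ can be any multiple of $D$. On $k$ uses, (2) excludes rank-one operators from $(\mathcal S^{\otimes k})^\perp$, so not even one zero-error bit can be sent [7, Lemma 1]. Varying $\xi$ for $k=1$ also gives a negative answer to the general question of [16].

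## V. Extension to Perturbed Channels

The relations (4) are exact and need not survive a perturbation. The jump in capacity survives nevertheless, because $\pi^{\otimes n}$ is an interior point of the set of states.

**Theorem 3 (Stability).** *Let $\mathcal N$ be the channel (8), and let $\delta>0$. Consider channels $\mathcal N'$ with the same input and output spaces whose warden output is classical on the same alphabet $[1:s]$. Every such $\mathcal N'$ that is sufficiently close to $\mathcal N$ satisfies the first claim of Theorem 1. Moreover, for all $n>k$ and the same states $\Psi_n$, it has keyless codes of rate at least $(1-p)\log d-\delta$.*

*Proof.* The map $\mathcal N_Z$ is a bijection from $\mathcal S$ onto the diagonal operators on $Z$. The same holds for $\mathcal N'_Z$ when $\mathcal N'$ is close to $\mathcal N$. Define
$$
\mathcal Q'\triangleq\big(\mathcal N'_Z|_{\mathcal S}\big)^{-1}\circ\mathcal N'_Z.
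$$
This map preserves Hermiticity. It satisfies $\mathcal N'_Z\circ\mathcal Q'=\mathcal N'_Z$, so it also preserves the trace. As $\mathcal N'\to\mathcal N$, it converges to the orthogonal projection $\mathcal Q$ onto $\mathcal S$. Fix a small $\gamma>0$.

Let $n\le k$ and $(\mathcal N'_Z)^{\otimes n}(\Delta)=0$. Then $\mathcal Q'^{\otimes n}(\Delta)=0$, so $\|\mathcal Q^{\otimes n}(\Delta)\|_1\le\gamma\|\Delta\|_1$ for $\mathcal N'$ close enough to $\mathcal N$, uniformly in $\Delta$. Applying (2) to $\Delta-\mathcal Q^{\otimes n}(\Delta)$ gives
$$
\|\Delta\|_\infty\le\big(\epsilon(1+\gamma)+\gamma\big)\|\Delta\|_1.
$$
Since $\epsilon=\frac1{4r}$, this constant is below $\frac1{2r}$ for small $\gamma$. Lemmas 2 and 3 therefore apply to $\mathcal N'$.

Next let $k+1\le n\le2k+1$, and put $\rho'\triangleq\mathcal Q'^{\otimes n}(\Psi_n)$. This operator is Hermitian, has unit trace, and has the same warden output as $\Psi_n$ under $\mathcal N'$. It converges to $\mathcal Q^{\otimes n}(\Psi_n)=\pi^{\otimes n}$. Hence, for $\mathcal N'$ close enough to $\mathcal N$,
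$$
\rho'=(1-\gamma)\pi^{\otimes n}+\gamma\tau
$$
for some state $\tau$.

Consider the ensemble that sends $\tau$ with probability $\gamma$, and a uniform basis state otherwise. Let $I'_Y$ and $I'_Z$ be the single-use mutual informations of the uniform basis ensemble under $\mathcal N'$. Conditioning on whether $\tau$ is sent gives
$$
\mathbb I(U;Y^n)\ge n(1-\gamma)I'_Y,\qquad\mathbb I(U;Z^n)\le\mathbb H_b(\gamma)+nI'_Z.
$$
By (9) and continuity, we can choose first $\gamma$ and then the neighborhood so that
$$
(1-\gamma)I'_Y>\max\big\{(1-p)\log d-\delta,\ \mathbb H_b(\gamma)+I'_Z\big\}.
$$
Lemma 1 gives the claim for these finitely many $n$. For larger $n$, take the tensor product of the ensembles, for which the mutual informations add. ∎

**Remark 5 (The Warden's Alphabet).** Some restriction on the alphabet is necessary. If the warden obtains, with any positive probability, a flagged outcome of an informationally complete measurement, then $\mathcal N'_Z$ is injective. Lemma 2 then gives $C_n=0$ for all $n$.

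## VI. Conclusions

In this paper, we showed that entanglement in a pure innocent state can raise the covert capacity from zero to the full classical capacity, at any prescribed block length and without a key. The jump persists, up to a small loss of rate, under small perturbations that preserve the warden's classical alphabet.

Two questions remain open. We do not know the smallest input dimension for a given threshold $k$. We also do not know whether two channels, each with $C_n=0$ for all $n$, can jointly attain their full capacity with a pure innocent state.

## Appendix A: Proof of Lemma 4

### A. Construction

Let $b=2a-1$, and identify $\mathbb C^q=\mathbb C^a\otimes\mathbb C^b$. The real space of Hermitian matrices is the orthogonal sum of three subspaces:

- $\mathcal A_0$, the matrices $I_a\otimes B$ with $B$ real symmetric;
- $\mathcal A_+$, the real symmetric matrices orthogonal to $\mathcal A_0$;
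- $\mathcal A_-$, the purely imaginary Hermitian matrices.

We write $A=A_0+A_++A_-$ for the corresponding components. Since $\dim\mathcal A_0=b(b+1)/2=q$, both $\mathcal A_+$ and $\mathcal A_-$ have dimension $N\triangleq q(q-1)/2$.

Let $J:\mathcal A_-\to\mathcal A_+$ be a Haar-distributed linear isometry, and let $\mathcal V$ be the complex span of $\{B+JB:B\in\mathcal A_-\}$. This space has dimension $N$ and is closed under adjoints. It is traceless because $I\in\mathcal A_0$. Transposition fixes $\mathcal A_+$ and negates $\mathcal A_-$, so for $B,B'\in\mathcal A_-$,
$$
\mathrm{Tr}\big[(B+JB)(B'+JB')^{\mathsf T}\big]=-\langle B,B'\rangle+\langle JB,JB'\rangle=0.
$$
By bilinearity, (4) holds for every $J$.

For Hermitian $A$, put $B=A_-+J^{-1}A_+$ and define $\mathcal P(A)\triangleq B+JB\in\mathcal V$. Also define $\mathcal Q_0(A)\triangleq A_0$ and $\mathcal W(A)\triangleq JA_-$, and extend all three maps complex-linearly. Since $\mathcal W^\dagger(A)=J^{-1}A_+$,
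$$
\mathcal P-\mathrm{id}=\mathcal W+\mathcal W^\dagger-\mathcal Q_0.\tag{10}
$$

### B. Norm Analysis

Let $G$ and $G'$ be rank-one operators of unit norm. The map $\mathcal Q_0$ is an orthogonal projection whose range lies in $I_a\otimes\mathcal L(\mathbb C^b)$. Therefore,
$$
\|\mathcal Q_0(G)\|_2\le\Big\|\frac{I_a}{a}\otimes\mathrm{Tr}_{\mathbb C^a}G\Big\|_2\le a^{-1/2}\,\|\mathrm{Tr}_{\mathbb C^a}G\|_1\le a^{-1/2}.
$$
Hence $|\langle G',\mathcal Q_0(G)\rangle|=|\langle\mathcal Q_0(G'),\mathcal Q_0(G)\rangle|\le1/a$, that is, $\|\mathcal Q_0\|_{1\to\infty}\le1/a$.

To bound $\mathcal W$, we use the spherical cap estimate [21, Lemma 2.2]. For a uniform unit vector $y\in\mathbb R^N$ and a fixed unit vector $y_0$, it states that $\mathbb P(|\langle y,y_0\rangle|>\eta)\le2e^{-N\eta^2/2}$.

Split $G$ and $G'$ into Hermitian and anti-Hermitian parts. Then $\langle G',\mathcal W(G)\rangle$ is a sum of four terms, each of modulus $|\langle A'_+,JA_-\rangle|$ for Hermitian $A,A'$ with $\|A\|_2,\|A'\|_2\le1$. The vector $JA_-$ is uniform on a sphere of radius at most 1 in $\mathcal A_+$. Taking $\eta=10/a$ and using $q-1\ge a^2$,
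$$
\mathbb P\big(|\langle G',\mathcal W(G)\rangle|>40/a\big)\le8e^{-N\eta^2/2}\le8e^{-25q}.
$$

Choose a $\frac18$-net of the unit sphere of $\mathbb C^q$ with at most $17^{2q}$ points. Since $8\cdot17^{8q}e^{-25q}<1$, there is a $J$ for which
$$
|\langle u|\mathcal W(|w\rangle\langle x|)|v\rangle|\le40/a
$$
for all $u,v,w,x$ in the net. The expression inside the modulus is real-linear in each of the four vectors. Replacing arbitrary unit vectors by net points one at a time gives
$$
\|\mathcal W\|_{1\to\infty}\le\frac{40}a+\frac48\,\|\mathcal W\|_{1\to\infty},
$$
so $\|\mathcal W\|_{1\to\infty}\le80/a$. The adjoint has the same norm, and (10) yields $\|\mathcal P-\mathrm{id}\|_{1\to\infty}\le161/a$. ∎

## Appendix B: Proof of Lemma 5

Expand a unit vector as $|u\rangle=\sum_i|u_i\rangle\otimes|i\rangle$, and similarly for $v,w,x$. Then
$$
\begin{aligned}
\big|\langle u|(\Phi\otimes\mathrm{id})(|w\rangle\langle x|)|v\rangle\big|
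&=\Big|\sum_{i,j}\langle u_i|\Phi(|w_i\rangle\langle x_j|)|v_j\rangle\Big|\\
&\le\|\Phi\|_{1\to\infty}\sum_i\|u_i\|\|w_i\|\sum_j\|x_j\|\|v_j\|\\
&\le\|\Phi\|_{1\to\infty},
\end{aligned}
$$
where the last step is the Cauchy–Schwarz inequality. This is the first bound.

For the second, write $(\mathrm{id}\otimes\Phi)(|w\rangle\langle x|)=\sum_{i,j=1}^D|i\rangle\langle j|\otimes W_{ij}$. By the first bound, this operator has operator norm at most $\|\Phi\|_{1\to\infty}$, and hence so does each block $W_{ij}$. Thus
$$
(\Theta\otimes\Phi)(|w\rangle\langle x|)=\sum_{i,j}\Theta(|i\rangle\langle j|)\otimes W_{ij}
$$
is a sum of $D^2$ terms, each of operator norm at most $\|\Theta\|_{1\to\infty}\|\Phi\|_{1\to\infty}$. ∎

## Appendix C: Proof of Lemma 2

Consider a sequence of reliable and covert codes of rate $R$. Let $\rho_{X^{\ell n}}$ be the input state averaged over $(M,K)$, and let $\bar\rho_\ell$ be the average of its $\ell$ single-block marginals. By the triangle inequality and the monotonicity of the trace norm under partial trace,
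$$
\big\|\mathcal N_Z^{\otimes n}(\bar\rho_\ell)-\sigma_0\big\|_1\le\big\|\rho_{Z^{\ell n}}-\sigma_0^{\otimes\ell}\big\|_1\to0.
$$
Every limit point of $\bar\rho_\ell$ therefore has the warden output $\sigma_0$. Since $\rho_0$ is determined and the set of states is compact, $\bar\rho_\ell\to\rho_0$. Moreover,
$$
(1-p_e)\,\ell nR-1\overset{(a)}\le\mathbb I(M;Y^{\ell n}|K)\overset{(b)}\le\mathbb I(M,K;X^{\ell n})\overset{(c)}\le\mathbb H(\rho_{X^{\ell n}})\overset{(d)}\le\ell\,\mathbb H(\bar\rho_\ell),
$$
where

- $(a)$ follows from Fano's inequality, data processing, and the independence of $M$ and $K$;
- $(b)$ follows from the chain rule and data processing;
- $(c)$ follows since $(M,K)$ is classical;
- $(d)$ follows from the subadditivity and concavity of entropy.

Dividing by $\ell n$ and using the continuity of entropy gives $R\le\mathbb H(\rho_0)/n$. ∎
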